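\documentclass[10pt]{article}
\usepackage[sectionbib,authoryear]{natbib}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}

\title{An elementary derivation of the asymptotic power of the likelihood ratio test in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Cao and Miao found the limiting distribution and the power of the likelihood ratio test (LRT) for an identity covariance matrix when $p/n\to y\in(0,1)$. Their argument rests on the central limit theorem for linear spectral statistics. We give a short, self-contained proof, null case included, under the same assumptions: an unknown mean and a finite fourth moment. It uses Gram--Schmidt orthogonalization, moments of quadratic forms and a Taylor expansion of a characteristic function. The main observation is that the diagonals of the normalized Gram--Schmidt projections form a martingale up to a small error in $\ell^1$.
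\end{abstract}

\section{Introduction}
A basic question about a $p$-variate population is whether its covariance matrix $\Sigma_p$ has a prescribed value. After a linear change of variables, the question is to decide between
\begin{equation}\label{h0}
H_0:\ \Sigma_p=I_p\qquad\text{and}\qquad H_1:\ \Sigma_p\neq I_p
\end{equation}
from $n$ independent observations. The departure from $H_0$ is usually measured by one of
\[
L_l(\Sigma_p)=\tr\Sigma_p-\log|\Sigma_p|-p,\qquad L_q(\Sigma_p)=\tr(\Sigma_p-I_p)^2,
\]
and the likelihood ratio test (LRT) uses the sample version of the first.

When $p$ is proportional to $n$, the null distribution of the LRT was obtained for Gaussian data by \cite{Bai09} and \cite{Jiang12}, and for non-Gaussian data with unknown mean by \cite{Wang12}. Then \cite{WCM} showed that an alternative with $L_q(\Sigma_p)=o(p)$ simply shifts the statistic by $L_l(\Sigma_p)$, which gives the power. Their proof is a brief reduction to the null case, where nearly all the difficulty lies. \cite{Wang12} settle that case by evaluating contour integrals in the central limit theorem (CLT) for linear spectral statistics of \cite{BS04}, as extended to general fourth moments by \cite{PZ08} and to centered data by \cite{Pan14}.

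A second approach to random determinants is the method of perpendiculars of \cite{Girko}, which writes a Gram determinant as a product of squared distances. It was made rigorous by \cite{NV14} and \cite{BPZ15}. It has since been applied to covariance matrices with $p/n\to1$ \citep{WHP18} and to heavy-tailed correlation matrices \citep{HP24,LLXZ26}. The work closest to ours is \cite{Dor23}, which treats two other likelihood ratio tests for continuous distributions with $4+\delta$ moments. In this approach the logarithm is expanded, a martingale CLT is applied to the linear term, and the quadratic term and the remainder are handled separately. Random matrix estimates still enter at two places. Singular Gram matrices must be excluded, and the diagonal entries of certain random projections must be controlled. For instance, \cite{BPZ15} use a smallest singular value bound for the first task and resolvent estimates for the second. Several of these papers concern regimes harder than ours, to which the argument below is not claimed to apply.

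In this paper we prove the theorem of \cite{WCM} by the method of perpendiculars, with three simplifications.
\begin{itemize}
\item[(1)] The diagonal entries of the projections are controlled by the Gram--Schmidt recursion itself (Lemma \ref{lem2}). That such entries concentrate is known; see \cite{AY17} and \cite{HP24}. What we add is a proof of a few lines which inverts no matrix and involves no eigenvalue.
\item[(2)] The projections are defined so that their ranks are deterministic, starting from the centering matrix. Discrete data and the unknown mean then need no separate treatment.
\item[(3)] We expand the characteristic function of each whole increment, logarithm included. The function being expanded is bounded, so the singularity of the logarithm is harmless, and one estimate gives the mean, the variance and normality together.
\end{itemize}
The only limit theorems we quote are L\'evy's continuity theorem and Slutsky's lemma. The telescoping of conditional characteristic functions in (3) is the classical Lindeberg--L\'evy idea behind the martingale CLT \citep[see][]{HH80}. The reduction from the alternative to the null is that of \cite{WCM}. Both are carried out in full below.

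Section 2 describes the model and states the results, and the Appendix proves them. For simulations we refer to \cite{WCM}.

\section{Main Results}
Following \cite{WCM}, let
\begin{equation}\label{data}
X_i=\Sigma_p^{1/2}Y_i+\mu,\qquad i=1,\dots,n,
\end{equation}
where $\mu\in\mathbb R^p$ and $\Sigma_p$ is positive definite. The $p\times n$ matrix $\mathcal Y_n=(Y_1,\dots,Y_n)$ consists of independent copies of a variable $Y$ with $EY=0$, $EY^2=1$ and $EY^4=3+\Delta<\infty$. Let $\bar X$ be the sample mean and $S_n=(n-1)^{-1}\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)'$. For $y_n=p/n<1$, the statistic is
\[
L_n=\frac1p\tr S_n-\frac1p\log|S_n|-1-d(y_n),\qquad d(x)=1+\Big(\frac1x-1\Big)\log(1-x).
\]
We set $L_n=+\infty$ if $S_n$ is singular, an event whose probability will be shown to tend to zero. Put
\[
\mu_n=y_n\Big(\frac\Delta2-1\Big)-\frac32\log(1-y_n),\qquad \sigma_n^2=-2y_n-2\log(1-y_n).
\]
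We begin with the null distribution, which is proved here rather than quoted.

\begin{thm}[\citealp{Wang12}]\label{thm1}
If $\Sigma_p=I_p$ and $y_n\to y\in(0,1)$, then
\[
\frac{pL_n-\mu_n}{\sigma_n}\stackrel{D}{\rightarrow}N(0,1).
\]
\end{thm}

Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. By Theorem \ref{thm1}, the test $\phi$ that rejects $H_0$ when $pL_n-\mu_n>\sigma_nz_{1-\alpha}$ has asymptotic level $\alpha$. The main theorem describes the statistic under alternatives.

\begin{thm}[\citealp{WCM}]\label{thm2}
If $\tr(\Sigma_p-I_p)^2/p\to0$ and $y_n\to y\in(0,1)$, then
\[
\frac{pL_n-L_l(\Sigma_p)-\mu_n}{\sigma_n}\stackrel{D}{\rightarrow}N(0,1).
\]
\end{thm}

The limiting power is a consequence.

\begin{thm}[\citealp{WCM}]\label{thm3}
If $L_l(\Sigma_p)\to b\in(0,\infty)$ and $y_n\to y\in(0,1)$, then
\[
P_{\Sigma_p}(\phi\text{ rejects }H_0)\to1-\Phi\Big(z_{1-\alpha}-\frac{b}{\sqrt{-2y-2\log(1-y)}}\Big).
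\]
\end{thm}

The proof shows why $\Delta$ appears in $\mu_n$ but not in $\sigma_n$. The fourth moment affects the variance of a quadratic form only through the diagonal of its matrix. For each row of $\mathcal Y_n$, the trace and the log-determinant contribute quadratic forms with asymptotically equal diagonals. These cancel to first order, and $\Delta$ survives only in the second-order term of the logarithm.

The proof also applies when the entries are independent with laws depending on their position and on $n$, provided that they have the stated moments and uniformly integrable fourth powers. One only replaces $\tau(M)$ in the proof of Lemma \ref{lem1} by its supremum over these laws.

\section{Appendix}
Throughout, $n$ is so large that $n-p\geq(1-y)n/2$. The letter $C$ denotes constants that depend only on $y$, on the law of $Y$ and on the argument $t$ of the characteristic function. We write $\|\cdot\|_4$ for the $L^4$ norm and
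\[
\psi(z)=\min(z^2,|z|^3).
\]

\subsection{Proof of Theorem \ref{thm1}}
The first lemma collects routine facts on quadratic forms. Part (1) is standard, and a splitting into an $L^2$ part and an $L^4$ part similar to that in (2) is used by \cite{BPZ15}.

\begin{lem}\label{lem1}
Let $\xi=(\xi_1,\dots,\xi_n)'$ consist of independent copies of $Y$, let $A=(a_{ij})$ be a non-random symmetric matrix, and let $Z=\xi'A\xi-\tr A$.
\begin{itemize}
\item[(1)] $EZ=0$ and $EZ^2=2\tr A^2+\Delta\sum_ia_{ii}^2\leq C\tr A^2$.
\item[(2)] For fixed $K$, we have $E\psi(Z)=o(1/n)$ uniformly over all $A$ with $\tr A^2\leq K/n$.
\end{itemize}
\end{lem}

\noindent\emph{Proof.} The terms of $Z=\sum_ia_{ii}(\xi_i^2-1)+2\sum_{j<i}a_{ij}\xi_i\xi_j$ are centered and uncorrelated, which gives (1).

For (2) we need a simple case of Burkholder's inequality. If $S,T\in L^4$ and $E(T\mid S)=0$, then $4ST^3\leq2S^2T^2+2T^4$ and the Cauchy--Schwarz inequality give
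\[
E(S+T)^4\leq ES^4+8ES^2T^2+3ET^4\leq(\|S\|_4^2+4\|T\|_4^2)^2 .
\]
By induction, martingale differences $T_i$ satisfy
\begin{equation}\label{burk}
\Big\|\sum_iT_i\Big\|_4^2\leq4\sum_i\|T_i\|_4^2 .
\end{equation}
Fix $M>0$, and let $\beta_i$ and $\rho_i$ be the centered versions of $\xi_i^2I(|\xi_i|\leq M)$ and $\xi_i^2I(|\xi_i|>M)$. Then $Z=R+G$, where
\[
R=\sum_ia_{ii}\rho_i,\qquad G=\sum_i\Big(a_{ii}\beta_i+2\xi_i\sum_{j<i}a_{ij}\xi_j\Big).
\]
We have $ER^2\leq\tau(M)\tr A^2$ with $\tau(M)=EY^4I(|Y|>M)$. Applying (\ref{burk}) to the outer sum in $G$ and then to the inner sum, which is independent of $\xi_i$, gives $\|G\|_4^2\leq C_M\tr A^2$. Here $C_M$ depends only on $M$ and $EY^4$. Since $|Z|\leq2\max(|R|,|G|)$,
\[
nE\psi(Z)\leq4nER^2+8nE|G|^3\leq4K\tau(M)+8(C_MK)^{3/2}n^{-1/2}.
\]
Let $n\to\infty$ and then $M\to\infty$. \hfill$\Box$

\medskip
\noindent\textbf{Step 1: Gram--Schmidt.}
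Let $r_1',\dots,r_p'$ be the rows of $\mathcal Y_n$, let $m_k=n-k$, and let $P_1=I_n-\mathbf 1\mathbf 1'/n$ be the centering matrix. Under $H_0$, the matrix $S_n$ equals
\[
B_n=\mathcal Y_nP_1\mathcal Y_n'/m_1 .
\]
Suppose that $P_k$ is an orthogonal projection of rank $m_k$ determined by $r_1,\dots,r_{k-1}$. Define $D_k$, a unit vector $v_k$ in the range of $P_k$, and the next projection by
\[
D_k=r_k'P_kr_k,\qquad P_kr_k=\sqrt{D_k}\,v_k,\qquad P_{k+1}=P_k-v_kv_k'.
\]
If $D_k=0$, take for $v_k$ the first non-zero column of $P_k$, normalized. Thus $P_{k+1}$ always has rank $m_{k+1}$. The $v_k$ are orthonormal, and $P_1r_k=\sqrt{D_k}\,v_k+\sum_{j<k}(v_j'r_k)v_j$. As $m_1B_n$ is the Gram matrix of the vectors $P_1r_k$, this triangular form shows that
\begin{equation}\label{det}
|B_n|=\prod_{k=1}^p\frac{D_k}{m_1}.
\end{equation}

Put $Q_k=P_k/m_k$, which has trace one, and
\[
U_k=r_k'Q_kr_k-1=\frac{D_k}{m_k}-1,\qquad W_k=r_k'(Q_1-Q_k)r_k .
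\]
Since $P_1P_k=P_k$,
\begin{equation}\label{traces}
\tr Q_k^2=\frac1{m_k},\qquad\tr(Q_1-Q_k)^2=\frac1{m_k}-\frac1{m_1}.
\end{equation}
Let $E_k$ denote expectation given $r_1,\dots,r_{k-1}$. Lemma \ref{lem1}, applied conditionally, gives, uniformly in $k\leq p$,
\begin{equation}\label{small}
EU_k^2\leq C/n,\qquad E\psi(U_k)+E\psi(W_k)=o(1/n).
\end{equation}
Now $D_k=0$ implies $\psi(U_k)=1$, so $P(|B_n|=0)\leq\sum_kE\psi(U_k)\to0$.

Let $g(u)=u-\log(1+u)$ for $u>-1$, and set $g(-1)=0$. From $\tr B_n-p=\sum_k(W_k+U_k)$ and (\ref{det}) we obtain, whenever $|B_n|>0$,
\begin{equation}\label{dec}
pL_n=\sum_{k=1}^p\eta_k+c_n,\qquad\eta_k=W_k+g(U_k),\qquad c_n=-\sum_{k=1}^p\log\frac{m_k}{m_1}-p\,d(y_n).
\end{equation}
For $f(x)=-\log(1-x)$ we have $p\,d(y_n)=n\int_0^{y_n}f$. Hence, by the trapezoidal rule,
\begin{equation}\label{cn}
c_n=\sum_{k=1}^pf\Big(\frac kn\Big)-n\int_0^{y_n}f+p\log\Big(1-\frac1n\Big)\to-\frac12\log(1-y)-y .
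\end{equation}

\medskip
\noindent\textbf{Step 2: The diagonal of $Q_k$.}
Every diagonal entry of $Q_1$ equals $1/n$. The next lemma shows that this remains approximately true for $Q_k$.

\begin{lem}\label{lem2}
Let $\theta_k=\sum_{i=1}^n\big((Q_k)_{ii}-1/n\big)^2$. Then $E\theta_k\leq Cn^{-3/2}$ for all $k\leq p$.
\end{lem}

\noindent\emph{Proof.} Let $N_{ji}=(P_j)_{ii}-(P_jr_j)_i^2$. Apply Lemma \ref{lem1}(1) to $A=aa'$, where $a$ is the $i$th column of $P_j$. Since $a'a=(P_j)_{ii}\leq1$, we get $E_jN_{ji}=0$ and $EN_{ji}^2\leq C$. Write $v_{ji}$ for the $i$th coordinate of $v_j$. Then $(P_jr_j)_i^2=m_j(1+U_j)v_{ji}^2$, and therefore
\[
(Q_{j+1})_{ii}-(Q_j)_{ii}=\frac{(P_j)_{ii}-m_jv_{ji}^2}{m_jm_{j+1}}=\frac{N_{ji}}{m_jm_{j+1}}+\frac{U_jv_{ji}^2}{m_{j+1}} .
\]
Sum over $j<k$. For fixed $i$ the $N_{ji}$ are martingale differences, hence orthogonal, and for fixed $j$ we have $\sum_iv_{ji}^2=1$. With (\ref{small}), this gives
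\[
E\sum_{i=1}^n\Big|(Q_k)_{ii}-\frac1n\Big|\leq n\Big(\sum_{j<k}\frac C{n^4}\Big)^{1/2}+\sum_{j<k}\frac{E|U_j|}{m_{j+1}}\leq Cn^{-1/2}.
\]
Finally, $|(Q_k)_{ii}-1/n|\leq C/n$, because both numbers lie in $[0,1/m_k]$. \hfill$\Box$

\medskip
\noindent\textbf{Step 3: The characteristic function.}
Set
\[
\nu_k=\frac1{m_k}+\frac\Delta{2n},\qquad s_k=\frac2{m_k}-\frac2{m_1}\geq0 .
\]
Since $\sum_i(Q_k)_{ii}^2=1/n+\theta_k$, Lemma \ref{lem1}(1) and (\ref{traces}) give
\begin{equation}\label{mom}
E_kW_k=0,\qquad E_kU_k^2=2\nu_k+\Delta\theta_k,\qquad E_kW_k^2=s_k+\Delta\theta_k .
\end{equation}
Fix $t\in\mathbb R$. For all $w\in\mathbb R$ and $u\geq-1$,
\begin{equation}\label{taylor}
\Big|e^{\ii t(w+g(u))}-1-\ii tw-\frac{\ii t}2u^2+\frac{t^2}2w^2\Big|\leq C\big(\psi(w)+\psi(u)\big).
\end{equation}
Indeed, let $x=\max(|w|,|u|)$. If $x\leq1/2$, the left side is $O(x^3)$ by Taylor's formula, as $g(u)=u^2/2+O(|u|^3)$. If $x>1/2$, it is $O(x^2)$, as the exponential has modulus one.

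Let $\gamma_k=\exp(\ii t\nu_k-t^2s_k/2)$. Then $|\gamma_k|\leq1$ and $\gamma_k=1+\ii t\nu_k-t^2s_k/2+O(n^{-2})$. By (\ref{mom}) and (\ref{taylor}), followed by (\ref{small}) and Lemma \ref{lem2},
\[
E\big|E_ke^{\ii t\eta_k}-\gamma_k\big|\leq C\big(E\psi(W_k)+E\psi(U_k)+E\theta_k+n^{-2}\big)=o(1/n),
\]
uniformly in $k\leq p$. Put $F_k=Ee^{\ii t(\eta_1+\dots+\eta_k)}$ and $F_0=1$. Conditioning on $r_1,\dots,r_{k-1}$ shows that $|F_k-\gamma_kF_{k-1}|$ is at most the left side above. Iterating, we get
\[
F_p=\prod_{k=1}^p\gamma_k+o(1)=\exp\Big(\ii t\sum_{k=1}^p\nu_k-\frac{t^2}2\sum_{k=1}^ps_k\Big)+o(1).
\]
The Riemann sum $\sum_{k\leq p}1/m_k$ tends to $-\log(1-y)$. Hence, by L\'evy's continuity theorem,
\[
\sum_{k=1}^p\eta_k\stackrel{D}{\rightarrow}N\Big(\frac{\Delta y}2-\log(1-y),\ -2y-2\log(1-y)\Big).
\]
By (\ref{dec}) and (\ref{cn}), $pL_n$ converges in distribution to the normal law with mean $\lim\mu_n$ and variance $\lim\sigma_n^2>0$. This proves Theorem \ref{thm1}.

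\subsection{Proof of Theorem \ref{thm2}}
For general $\Sigma_p$ we have $S_n=\Sigma_p^{1/2}B_n\Sigma_p^{1/2}$. Let $L_n^0$ be the statistic computed from $B_n$. When $|B_n|>0$,
\[
pL_n-L_l(\Sigma_p)=pL_n^0+\epsilon_n,\qquad\epsilon_n=\tr\big((\Sigma_p-I_p)(B_n-I_p)\big).
\]
The entries $(B_n-I_p)_{kl}=r_k'Q_1r_l-I(k=l)$ with $k\leq l$ are centered and uncorrelated. Indeed, two distinct diagonal entries are independent, and any other product of two distinct entries is linear in one of the rows, which are independent and centered. The variance of an entry is $\tr Q_1^2=1/m_1$ if $k<l$, and is at most $C/n$ if $k=l$, by Lemma \ref{lem1}(1). Consequently
\[
E\epsilon_n^2\leq\frac Cn\tr(\Sigma_p-I_p)^2\to0 .
\]
Theorem \ref{thm1}, applied to $L_n^0$, and Slutsky's lemma finish the proof.

\subsection{Proof of Theorem \ref{thm3}}
Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma_p$, and write $\ell=L_l(\Sigma_p)$. From $\log\lambda\leq2(\sqrt\lambda-1)$ we get
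\[
\sum_k(\sqrt{\lambda_k}-1)^2\leq\sum_k(\lambda_k-1-\log\lambda_k)=\ell .
\]
In particular $\sqrt{\lambda_k}+1\leq2+\sqrt\ell$ for every $k$, so $L_q(\Sigma_p)\leq\ell(2+\sqrt\ell)^2$, which is bounded. Thus Theorem \ref{thm2} applies, and
\[
\frac{pL_n-\mu_n}{\sigma_n}\stackrel{D}{\rightarrow}N\Big(\frac b{\sqrt{-2y-2\log(1-y)}},\,1\Big).
\]
The mass that this law gives to $(z_{1-\alpha},\infty)$ is the stated limit.

\begin{thebibliography}{}

\bibitem[Anatolyev and Yaskov(2017)]{AY17}
Anatolyev, S. and Yaskov, P. (2017).
\newblock Asymptotics of diagonal elements of projection matrices under many instruments/regressors.
\newblock {\em Econometric Theory}, {\bf 33}(3), 717--738.

\bibitem[Bai and Silverstein(2004)]{BS04}
Bai, Z. and Silverstein, J. (2004).
\newblock CLT for linear spectral statistics of large-dimensional sample covariance matrices.
\newblock {\em The Annals of Probability}, {\bf 32}(1A), 553--605.

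\bibitem[Bai {\em et~al.}(2009)]{Bai09}
Bai, Z., Jiang, D., Yao, J., and Zheng, S. (2009).
\newblock Corrections to LRT on large-dimensional covariance matrix by RMT.
\newblock {\em The Annals of Statistics}, {\bf 37}(6B), 3822--3840.

\bibitem[Bao {\em et~al.}(2015)]{BPZ15}
Bao, Z., Pan, G., and Zhou, W. (2015).
\newblock The logarithmic law of random determinant.
\newblock {\em Bernoulli}, {\bf 21}(3), 1600--1628.

\bibitem[D\"ornemann(2023)]{Dor23}
D\"ornemann, N. (2023).
\newblock Likelihood ratio tests under model misspecification in high dimensions.
\newblock {\em Journal of Multivariate Analysis}, {\bf 193}, 105122. arXiv:2203.05423.

\bibitem[Girko(1997)]{Girko}
Girko, V. (1997).
\newblock A refinement of the central limit theorem for random determinants.
\newblock {\em Teoriya Veroyatnostei i ee Primeneniya}, {\bf 42}(1), 63--73.

\bibitem[Hall and Heyde(1980)]{HH80}
Hall, P. and Heyde, C. (1980).
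\newblock {\em Martingale Limit Theory and Its Application}.
\newblock New York: Academic Press.

\bibitem[Heiny and Parolya(2024)]{HP24}
Heiny, J. and Parolya, N. (2024).
\newblock Log determinant of large correlation matrices under infinite fourth moment.
\newblock {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 60}(2), 1048--1076.

\bibitem[Jiang {\em et~al.}(2012)]{Jiang12}
Jiang, D., Jiang, T., and Yang, F. (2012).
\newblock Likelihood ratio tests for covariance matrices of high-dimensional normal distributions.
\newblock {\em Journal of Statistical Planning and Inference}, {\bf 142}(8), 2241--2256.

\bibitem[Li {\em et~al.}(2026)]{LLXZ26}
Li, Y., Liu, Z., Xie, J., and Zhou, W. (2026).
\newblock The logarithmic law of sample correlation matrices.
\newblock {\em arXiv:2603.19800}.

\bibitem[Nguyen and Vu(2014)]{NV14}
Nguyen, H. and Vu, V. (2014).
\newblock Random matrices: law of the determinant.
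\newblock {\em The Annals of Probability}, {\bf 42}(1), 146--167.

\bibitem[Pan(2014)]{Pan14}
Pan, G. (2014).
\newblock Comparison between two types of large sample covariance matrices.
\newblock {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 50}(2), 655--677.

\bibitem[Pan and Zhou(2008)]{PZ08}
Pan, G. and Zhou, W. (2008).
\newblock Central limit theorem for signal-to-interference ratio of reduced rank linear receiver.
\newblock {\em The Annals of Applied Probability}, {\bf 18}(3), 1232--1270.

\bibitem[Wang {\em et~al.}(2012)]{Wang12}
Wang, C., Yang, J., Miao, B., and Cao, L. (2012).
\newblock On identity tests for high dimensional data using RMT.
\newblock {\em arXiv:1203.3278}.

\bibitem[Wang {\em et~al.}(2013)]{WCM}
Wang, C., Cao, L., and Miao, B. (2013).
\newblock Asymptotic power of likelihood ratio tests for high dimensional data.
\newblock {\em arXiv:1302.3302}.

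\bibitem[Wang {\em et~al.}(2018)]{WHP18}
Wang, X., Han, X., and Pan, G. (2018).
\newblock The logarithmic law of sample covariance matrices near singularity.
\newblock {\em Bernoulli}, {\bf 24}(1), 80--114.

\end{thebibliography}
\end{document}
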